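# Importance Sampling over AND/OR Trees at Nearly the Cost of the Worst Branch

Claude

*Autonomous unpublished manuscript*

**Abstract**

Importance sampling needs a number of samples comparable to the likelihood ratio between target and proposal on a complete assignment. AND/OR sample means use conditional independence to lower the variance, but they can need just as many. We show that it suffices to pay for one branch. Consider an AND/OR tree whose solutions assign at most $n$ values, and a proposal that decomposes along the tree. Suppose that, except with target probability $\delta$, every path from the root of a solution has likelihood ratio at most $M$. Given $M$, $\varepsilon$ and any fixed $\eta>0$, we construct an unbiased estimate of the partition function with expected relative error at most $\varepsilon+2n^2\delta$, using $M^{1+\eta}\,\mathrm{poly}(n/\varepsilon)$ local samples. Height, treewidth and domain sizes do not otherwise enter the bound, and the algorithm is not told where the proposal is inaccurate. In the same sampling model, $\Omega(M)$ samples are necessary in the worst case. Moreover, branches cannot be replaced by contexts: a chain with large domains can require exponentially many samples although every pair of consecutive variables has ratio at most 27.

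*Key words:* importance sampling, graphical models, AND/OR search spaces, partition function, variance reduction

## 1. Introduction

Importance sampling estimates the partition function $Z$ of a target distribution $P$ from weighted samples of a proposal $Q$. For an unstructured problem its cost is understood. The sample size must be comparable to the value of $P(x)/Q(x)$ at a typical $x$ drawn from $P$ (Chatterjee and Diaconis, 2018; Block and Shetty, 2026). In a graphical model this ratio accumulates over all the variables, so it is usually exponential in their number.

Exact search meets a similar obstacle and has a well-known remedy. Along a pseudo tree, the subproblems below an assignment are solved separately, and the running time is governed by the largest branch (Freuder and Quinn, 1985; Dechter and Mateescu, 2007). Gogate and Dechter (2012) brought this decomposition to sampling. Their AND/OR sample means recombine samples across independent subproblems without increasing the variance. However, recombination requires two samples to share an assignment. When assignments do not repeat, nothing is gained.

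This leaves a basic question. Can decomposition do for sampling what it does for search, so that the errors of the proposal accumulate only along a branch? We answer it affirmatively, for every shape of tree and every proposal that decomposes along it. If the path ratios are at most $M$ outside an event of target probability $\varepsilon/n^2$, then $Z$ can be estimated to relative error $O(\varepsilon)$ with $M^{1+\eta}\mathrm{poly}(n/\varepsilon)$ local samples, for any fixed $\eta>0$ (Theorem 3). The ratio of a complete assignment can meanwhile be as large as $M^{\Omega(n)}$.

The difficulty is that the inaccuracy may sit anywhere on a branch, in places that depend on the sampled values. We show that no fixed allocation of samples to variables achieves a polynomial bound. Our algorithm allocates samples by tournaments. Many candidates receive a cheap recursive evaluation, half of them survive, and the survivors are evaluated with twice the budget. These evaluations only influence survival probabilities, so the estimate stays unbiased.

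We also determine whether the second guarantee of AND/OR search, a cost governed by the largest context, has a similar counterpart. For algorithms that learn about the model only through local samples, it does not (Theorem 4).

Section 2 gives the background. Section 3 presents the algorithm, and Section 4 proves its guarantee. Section 5 contains the lower bounds. We discuss related work in Section 6 and conclude in Section 7. Three proofs are given in the appendix.

## 2. Preliminaries and Background

### 2.1. AND/OR trees with a proposal

**Definition 1 (Subproblem, query).** A *subproblem*, or OR node, $u$ has an integer size $|u|\ge1$ and a proposal $Q_u$ on a finite set of values. Each value $a$ has a weight $w(u,a)\ge0$ and at most two child subproblems, whose sizes add up to at most $|u|-1$. A *query*, or local sample, at $u$ draws $a\sim Q_u$ and returns $a$, its weight, and its children with their sizes.

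**Definition 2 (Solution, target).** A *solution* $x$ of $u$ consists of a value $a$ and a solution $x_c$ of each child $c$ of $a$. Define recursively
$$Q_u(x)=Q_u(a)\prod_c Q_c(x_c),\qquad \mu_u(x)=Q_u(a)\,w(u,a)\prod_c\mu_c(x_c).$$
Let $Z(u)=\sum_x\mu_u(x)$. When $Z(u)>0$, the *target* is $P_u=\mu_u/Z(u)$.

We omit $u$ when it is the root, and we assume $Z>0$. A solution of $u$ contains at most $|u|$ values. Under $P_u$, the first value has distribution
$$P_u(a)=Q_u(a)\,w(u,a)\prod_c Z(c)\Big/Z(u), \tag{1}$$
and given $a$ the solutions $x_c$ are independent with laws $P_c$.

**Example 1.** Take a graphical model with $m$ variables and a pseudo tree, that is, a rooted tree on the variables in which the scope of each potential lies on one branch. Let the proposal draw each variable given its ancestors, and let it be positive wherever the product of the potentials is. A subproblem is a subtree together with an assignment to its ancestors. The weight of a value is the product of the potentials that it completes, divided by its proposal probability. Then $Z$ is the partition function. This is the setting of Gogate and Dechter (2012).

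More than two children are handled by inserting single-valued nodes of weight 1 that split them into two groups. Giving size $2k-1$ to a subproblem with $k$ variables satisfies Definition 1, so the root has size less than $2m$.

Definition 1 also allows the children and their sizes to depend on the sampled value. It therefore covers decompositions that appear only after conditioning, such as those caused by determinism.

### 2.2. Path ratios

We identify each node of the tree with the path leading to it.

**Definition 3 (Path ratio).** For a value or subproblem $\nu$ with $P(\nu\in x)>0$, let
$$R(\nu)=\frac{P(\nu\in x)}{Q(\nu\in x)}.$$
For $M\ge1$, let $\delta(M)$ be the probability that $x\sim P$ contains a value $\nu$ with $R(\nu)>M$.

The root has ratio 1. A value $a$ of $u$ has ratio $R(u)P_u(a)/Q_u(a)$, and so do its children. In Example 1, $R$ compares the marginals of $P$ and $Q$ on one variable and its ancestors. The algorithm never observes these ratios.

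## 3. AND/OR Tournament Sampling

### 3.1. Estimating a product when the split is unknown

Suppose that the target mass lies on a fraction $2^{-j}$ of the root values, and that each of the two subproblems below such a value has ratio $M/2^j$. If we knew $j$, we would draw about $2^j$ root values and spend about $M/2^j$ samples on each subproblem. Spending $M$ at both levels costs $M^2$, and the exponent grows with the depth. Adding up the estimates for all $j$ counts some mass several times, and such errors multiply at AND nodes.

Instead, we start with many root values and halve the population repeatedly, doubling the effort per survivor. By the time an important value is in danger of being lost, the effort per survivor is enough to recognize it. From then on it is protected from the random halving.

A second difficulty is that a branch may pass through many AND nodes, so we cannot lose even a constant factor at each. We therefore follow the larger child iteratively and treat the smaller child recursively. Small subproblems are cheap, so a large population can be kept while they are evaluated.

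### 3.2. The algorithm

Fix an integer $p\ge4$ and a number $K\ge300p$, and put $s_j=2^{\lfloor j/p\rfloor}$. A call on a subproblem of size $n$ has rounds $d=n,\dots,1$. For round $d$, let

- $\lambda_d$ be the largest power of two dividing $d$;
- $\sigma_d$ be the least power of two that is at least $K(n/\lambda_d)^2$;
- $g_d=p\log_2\sigma_d$.

At most $n/2^e$ rounds have $\lambda_d=2^e$, and each value of $s_j$ occurs $p$ times. Hence
$$\sum_d\Big(\frac{\lambda_d}{n}\Big)^2\le2,\qquad \sum_d\frac1{\sigma_d}\le\frac2K,\qquad \sum_d\sum_{j>g_d}\frac1{s_j}\le\frac{4p}K. \tag{2}$$
For $j>g_d$ we have $s_j\ge K$ and $s_j^4\le2^j$. Therefore
$$\varphi_j:=\frac{2^j-s_j^3}{2^{j-1}-s_j^3}\le2\Big(1+\frac2{s_j}\Big)\le3. \tag{3}$$

A *particle* has a weight and at most two *pending* subproblems, called its *head* and its *leg*. All recursive runs below use fresh randomness.

> **Algorithm 1: TS$(u,b)$**
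>
> **Input:** a subproblem $u$ of size $n$ and an integer budget $b\ge0$.
>
> Start with one particle of weight 1 and head $u$. For $d=n,\dots,1$:
>
> 1. **Extend.** Replace each particle by the same number of copies, sharing its weight equally, so that there are $2^b$ particles. For each particle whose head has size $d$, query the head and multiply the particle's weight by the returned weight. The larger child becomes the head and the other the leg, if they exist. Ties are broken by a fixed rule.
> 2. **Halve.** For $j=b,b-1,\dots,g_d+1$ (no stages if $b\le g_d$):
>    - For each particle and each of its pending subproblems $c$, average $s_j^2$ runs of TS$(c,b-j)$. The particle's *score* is its weight times these averages.
>    - Keep the $s_j^3$ particles with the highest scores, with unchanged weights. Call them *protected*.
>    - From the rest, keep a uniformly random subset of size $2^{j-1}-s_j^3$ and multiply their weights by $\varphi_j$.
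> 3. **Close.** For each particle with a leg $\ell$ of size at most $2\lambda_d$, multiply its weight by the average of $\sigma_d$ runs of TS$(\ell,b)$, and remove the leg.
>
> **Output:** the total weight $\widehat Z$.

A leg is always closed before the head is extended again. Indeed, suppose that round $d$ creates a head of size $d'$ and a leg $\ell$. Then $d-d'\ge|\ell|+1$. So one of the rounds $d,\dots,d'+1$ is divisible by the largest power of two not exceeding $|\ell|+1$, and the leg is closed no later than that round. Nothing is pending at the end.

The legs created by one particle and its ancestors have size at most $n/2$ each and at most $n$ in total. All recursive calls are on subproblems smaller than $u$.

### 3.3. Unbiasedness and complexity

The weight of particle $i$ has the form
$$W_i=U_i\,w_i\prod_{\ell\text{ closed}}\overline Z_\ell .$$
Here $U_i$ collects the factors from copying and halving, $w_i$ is the product of the queried weights, and $\overline Z_\ell$ is the average obtained in step 3.

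We split the output among solutions, which play the role of virtual samples. A particle *follows* a solution $x$ if its queries have returned only values of $x$. The rounds in which such a particle is extended and closes legs are determined by $x$. Define recursively
$$\widehat\mu(x)=\sum_{i\text{ follows }x}U_i\,w_i\prod_{\ell\text{ closed}}\overline\mu_\ell(x_\ell),$$
where the sum is over the final particles and $\overline\mu_\ell$ averages the measures $\widehat\mu$ of the runs that produced $\overline Z_\ell$. Expanding the products gives $\sum_x\widehat\mu(x)=\widehat Z$.

**Theorem 1 (Unbiasedness).** *For all $u$, $b$ and $x$, $\mathrm{Ex}[\widehat\mu(x)]=\mu_u(x)$. In particular, $\mathrm{Ex}[\widehat Z]=Z(u)$.*

*Proof.* We use induction on $|u|$. Fix $x$. At any moment, put
$$T_i=W_i\prod_{c\text{ pending}}Z(c),\qquad S_i=U_i\,w_i\prod_{\ell\text{ closed}}\overline\mu_\ell(x_\ell)\prod_{c\text{ pending}}\mu_c(x_c),$$
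with $S_i=0$ if $i$ does not follow $x$. Let $S=\sum_iS_i$ and $T=\sum_iT_i$.

Each operation preserves, in conditional expectation, the contribution of every particle to $S$ and to $T$. For step 1 this is Definition 2. In step 2, given the scores, an unprotected particle survives with probability $1/\varphi_j$. For step 3 it is the induction hypothesis. Thus $(S,T)$ is a martingale that starts at $(\mu_u(x),Z(u))$ and ends at $(\widehat\mu(x),\widehat Z)$. □

**Theorem 2 (Complexity).** *Let $\kappa=2p+9+(p+1)\log_2(8K)$. Every execution of TS$(u,b)$ uses $O(|u|^\kappa\,2^{(1+3/p)b})$ queries and arithmetic operations.*

The proof is in the appendix.

## 4. Variance Reduction

The variance of $\widehat Z$ can be dominated by solutions of negligible probability. We therefore bound second moments on a set of good solutions, and then show that this set carries almost all the target mass.

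Let $|u|=n$ and $\mu_u(x)>0$. The *spine* of $x$ is the sequence of values drawn by a particle that follows $x$, and the *legs* of $x$ are that particle's legs. Consider the moment just after step 1 of round $d$. Let $\Pi_d$ be the set of subproblems then pending, and let $r_d$ be the product of $P_v(a)/Q_v(a)$ over the spine values drawn so far.

**Definition 4 (Good solution).** By induction on size, $x$ is *$b$-good* for $u$ if the following hold.

- **(G1)** $r_d\le2^b/(Kn)$ for every $d$.
- **(G2)** $x_\ell$ is $b$-good for $\ell$, for every leg $\ell$ of $x$.
- **(G3)** Whenever $g_d<j\le b$ and $r_d>2^j/s_j$, every $c\in\Pi_d$ satisfies $\beta_{b-j}(c)\le1-1/s_j$.

Here $\beta_b(u)$ is the $P_u$-probability that a solution is not $b$-good.

Condition (G3) requires the cheap evaluations to be informative only at the stages where $x$ needs protection.

**Lemma 1.** *If $x$ is $b$-good for $u$, then a run of TS$(u,b)$ satisfies*
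$$\mathrm{Ex}[\widehat\mu(x)\,\widehat Z]\le2\,\mu_u(x)\,Z(u).$$

*Proof.* We use induction on $|u|$ and the martingale $(S,T)$ of Theorem 1. Write $\mu=\mu_u(x)$ and $Z=Z(u)$.

Copying preserves the product of $U_i$ and the population size. By (3), stage $j$ multiplies this product by at most $1+2/s_j$. So, by (2), at all times
$$U_i\cdot(\text{population size})\le e^{8p/K}\le2. \tag{4}$$

For a particle that follows $x$, let $L_i=\prod_{\ell\text{ closed}}\overline Z_\ell/Z(\ell)$. Multiplying (1) along the spine shows that, in round $d$ after step 1,
$$T_i=U_i\,L_i\,r_d\,Z. \tag{5}$$

By (G2) and induction, the averages of $\sigma_d$ independent runs on a leg of $x$ satisfy
$$\mathrm{Ex}[\overline\mu_\ell(x_\ell)\,\overline Z_\ell]\le(1+1/\sigma_d)\,\mu_\ell(x_\ell)\,Z(\ell). \tag{6}$$
Let $H=\sum_iS_iL_i$, summed over the particles that follow $x$. Steps 1 and 2 preserve its expectation. Step 3 multiplies its expectation by at most $1+1/\sigma_d$. Hence, at all times,
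$$\mathrm{Ex}[H]\le e^{2/K}\mu\le2\mu. \tag{7}$$

Each operation increases $\mathrm{Ex}[ST]$ by the expected conditional covariance of the new values of $S$ and $T$. We bound these increases in turn.

*Step 1.* Copying changes neither sum, and the copies are extended independently. The increase is therefore at most $\mathrm{Ex}[\sum_iS_iT_i]$, evaluated after the step. By (4), (5), (7) and (G1), this is at most
$$2^{1-b}r_dZ\,\mathrm{Ex}[H]\le\frac{4\mu Z}{Kn}.$$

*Step 2, stage $j$.* Given the scores, each unprotected particle is multiplied by a random factor of mean 1 and variance $\varphi_j-1\le2$. Distinct factors are negatively correlated, and all $S_i$ and $T_i$ are nonnegative. So the increase is at most
$$2\,\mathrm{Ex}\Big[\sum_{i\text{ unprotected}}S_iT_i\Big], \tag{8}$$
evaluated before the halving. There are two cases.

If $r_d\le2^j/s_j$, then (4) and (5) give $T_i\le2L_iZ/s_j$ for every particle that follows $x$. By (7), the quantity (8) is at most $8\mu Z/s_j$.

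Suppose that $r_d>2^j/s_j$, and let $c\in\Pi_d$. Let $G$ be the $\mu_c$-mass of the $(b-j)$-good solutions of $c$. By (G3), $G\ge Z(c)/s_j$. Let $\widehat G$ be the mass that one run of TS$(c,b-j)$ puts on these solutions. It has mean $G$. Since it is at most the output of the run, the induction hypothesis gives
$$\mathrm{Ex}[\widehat G^2]\le2GZ(c)\le2s_jG^2.$$
By Chebyshev's inequality, the average output of $s_j^2$ runs is at least $G/2\ge Z(c)/(2s_j)$, except with probability $8/s_j$.

There are at most two pending subproblems. So the score $\widetilde T_i$ of a particle that follows $x$ is at least $T_i/(4s_j^2)$, except with probability $16/s_j$. The total score $\widetilde T$ of all particles has conditional mean $T$, and an unprotected particle has $\widetilde T_i\le\widetilde T/s_j^3$. Hence, outside its exceptional event, an unprotected particle that follows $x$ has $T_i\le4\widetilde T/s_j$. Given the state before the stage, the sum in (8) thus has expectation at most
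$$\frac{16}{s_j}\sum_iS_iT_i+\frac4{s_j}ST\le\frac{20}{s_j}ST.$$
In this case the increase is at most $40\,\mathrm{Ex}[ST]/s_j$.

*Step 3.* The particles are treated independently. By (6), the increase is at most $\mathrm{Ex}[\sum_iS_iT_i]/\sigma_d\le\mathrm{Ex}[ST]/\sigma_d$.

Collecting the additive and multiplicative terms with (2), we obtain
$$\mathrm{Ex}[\widehat\mu(x)\widehat Z]\le\mu Z\Big(1+\frac{4+32p}K\Big)\exp\Big(\frac{160p+2}K\Big)\le\mu Z\,e^{194p/K}\le2\mu Z.\qquad\square$$

Next we relate goodness to path ratios. Fix $M\ge1$. For a subproblem $u$ that occurs with positive probability under $P$, let $\Delta(u)$ be the expected number of values $\nu$ with $R(\nu)>M$ in a solution drawn from $P_u$. Put
$$A(u)=\frac{K|u|^2M}{R(u)},\qquad\theta=1-\frac2p.$$

**Lemma 2.** *For every such $u$ and every $b\ge0$,*
$$\beta_b(u)\le e^{b/K}\big(\Delta(u)+A(u)\,2^{-\theta b}\big).$$

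*Proof.* We use induction on $n=|u|$. We may assume $A(u)2^{-\theta b}<1$, which implies $M/R(u)<2^b/(Kn)$. A violation of (G1) then produces a spine value with $R>M$.

Draw $x\sim P_u$ and reveal its spine round by round. Let $\tau$ be the first round, that is, the largest $d$, at which (G3) fails. If there is none, set $\tau=0$ and $\Pi_0=\emptyset$. Whether $\tau=d$ is determined by the values revealed through round $d$.

Let $V$ count the spine values with $R>M$ drawn in rounds $d\ge\tau$. Let $\mathcal L$ be the set of legs closed in rounds $d>\tau$. Given the spine, each leg $\ell$ has law $P_\ell$. Consequently
$$\beta_b(u)\le\mathrm{Ex}\Big[V+\sum_{\ell\in\mathcal L}\beta_b(\ell)+\mathbf 1\{\tau>0\}\Big]. \tag{9}$$

If $\tau>0$, there are $j$ with $g_\tau<j\le b$ and $c\in\Pi_\tau$ such that $r_\tau>2^j/s_j$ and
$$\beta_{b-j}(c)>1-1/s_j\ge e^{-j/K}.$$
The last inequality uses $s_j\ge K$ and $j\ge2$. The subproblem $c$ is a child of the latest spine value, so $R(c)=R(u)r_\tau$. Therefore
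$$A(c)\,2^{\theta j}\le A(u)\,s_j\,2^{-2j/p}\le A(u)/2.$$
The induction hypothesis for $c$ at budget $b-j$ now gives
$$1\le e^{j/K}\beta_{b-j}(c)\le e^{b/K}\big(\Delta(c)+\tfrac12A(u)2^{-\theta b}\big).$$
Substitute this and the induction hypothesis for the legs into (9):
$$e^{-b/K}\beta_b(u)\le\mathrm{Ex}\Big[V+\sum_{\ell\in\mathcal L}\Delta(\ell)+\sum_{c\in\Pi_\tau}\Delta(c)\Big]+2^{-\theta b}\Big(\tfrac12A(u)+\mathrm{Ex}\sum_{\ell\in\mathcal L}A(\ell)\Big).$$

The expression in square brackets is the conditional expectation, given the values revealed through round $\tau$, of the number of values of $x$ with $R>M$. Its mean is $\Delta(u)$.

For the last term, $R(u)/R(\ell)=Q_u(\ell\in x)/P_u(\ell\in x)$. Changing the measure from $P_u$ to $Q_u$ gives
$$\mathrm{Ex}_{P_u}\sum_{\text{legs }\ell}A(\ell)\le\frac{KM}{R(u)}\,\mathrm{Ex}_{Q_u}\sum_{\text{legs }\ell}|\ell|^2\le\frac{KM}{R(u)}\cdot\frac{n^2}2=\frac{A(u)}2.$$
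This proves the lemma. □

**Theorem 3 (Main theorem).** *Let the root have size $n\ge2$, and let $M\ge1$ and $\varepsilon,\eta\in(0,1)$ be given. An average $\overline Z$ of independent runs of Algorithm 1, with parameters depending only on $n,M,\varepsilon,\eta$, is nonnegative and unbiased and satisfies*
$$\mathrm{Ex}\,|\overline Z-Z|\le\big(\varepsilon+2n^2\delta(M)\big)\,Z.$$
*The same runs yield a solution whose law is within total variation distance $\varepsilon+n^2\delta(M)$ of $P$. Every execution uses at most*
$$M^{1+\eta}\;\varepsilon^{-3-\eta}\;n^{O(\eta^{-1}\log(2/\eta))}$$
*queries and arithmetic operations.*

*Proof.* Let $p=\lceil C/\eta\rceil$ for a sufficiently large absolute constant $C$. Let $b$ be the least nonnegative integer for which
$$2^{\theta b}\ge4Kn^3M/\varepsilon,\qquad\text{where }K=300p+b/\ln n.$$
Average $N=\lceil8/\varepsilon^2\rceil$ runs with this $b$ and $K$, and let $\overline\mu$ be the average of their measures.

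*Accuracy.* We have $e^{b/K}\le n$, and at the root $\Delta\le n\delta(M)$. By Lemma 2, the solutions that are not $b$-good have probability
$$\beta\le n^2\delta(M)+\varepsilon/4.$$
By Lemma 1, the mass that $\overline\mu$ puts on good solutions has variance at most $2Z^2/N$. The remaining mass is nonnegative with mean $\beta Z$, so its mean absolute deviation is at most $2\beta Z$. Thus
$$\mathrm{Ex}|\overline Z-Z|\le\big(\sqrt{2/N}+2\beta\big)Z\le\big(\varepsilon+2n^2\delta(M)\big)Z.$$

*Sampling.* Draw a solution from $\overline\mu/\overline Z$, with an arbitrary output if $\overline Z=0$. For a good $x$, Cauchy–Schwarz and Lemma 1 show that the probability of drawing $x$ is at least
$$\frac{\mu(x)^2}{\mathrm{Ex}[\overline\mu(x)\overline Z]}\ge\frac{P(x)}{1+1/N}.$$
The total variation distance is therefore at most $\beta+1/N$. The draw is implemented recursively: choose a run and a final particle in proportion to their weights, then do the same among the runs used for each of its closed legs. This multiplies the work by at most $O(n)$.

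*Cost.* Since $K\le300p\,2^{b/p}$, the minimality of $b$ gives
$$2^b\le2\,(1200\,p\,n^3M/\varepsilon)^{1/(1-3/p)}.$$
Since $\ln K\le2\ln p+K/p^2$, the exponent in Theorem 2 satisfies $n^\kappa\le n^{O(p\log p)}\,2^{O(b/p)}$. One run therefore costs at most $n^{O(p\log p)}(M/\varepsilon)^{1+O(1/p)}$. Multiplying by $N$ and taking $C$ large gives the stated bound. □

### 4.1. Remarks on the bound

The theorem can be expressed through divergences. For $\alpha>0$, the Rényi divergence of order $1+\alpha$ is
$$D_{1+\alpha}(P\|Q)=\alpha^{-1}\ln\mathrm{Ex}_P[(P/Q)^\alpha].$$

**Corollary 1.** *In Example 1, fix $\alpha,\eta>0$. Suppose we are given $D$ such that $D_{1+\alpha}(P_B\|Q_B)\le D$ for the marginals on every branch $B$. Then an unbiased estimate with expected relative error at most $\varepsilon$ can be computed with $e^{(1+\eta)D}\,\mathrm{poly}(m/\varepsilon)$ queries.*

*Proof.* By Jensen's inequality, the divergence on every initial segment of a branch is also at most $D$. Markov's inequality and a union bound give $\delta(M)\le ne^{\alpha D}M^{-\alpha}$. Apply Theorem 3 with accuracy $\varepsilon/2$ and $M=e^D(4n^3/\varepsilon)^{1/\alpha}$. □

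For $\alpha=1$, the exponential of the divergence is one plus the variance of the normalized weights. This is the factor by which the usual effective sample size discounts the number of samples. Corollary 1 replaces that factor for the whole model by its value on the worst branch.

**Example 2.** Suppose that $Q_u=P_u$ except at some faulty nodes, where $P_u(a)\le\rho\,Q_u(a)$. Let every path contain at most $k$ faulty nodes, at unknown positions that may depend on the values. Then $\delta(\rho^k)=0$, and the cost is $\rho^{(1+\eta)k}\mathrm{poly}(n/\varepsilon)$ for every shape of tree. Even when $k=1$, a solution can contain $\Omega(n)$ faulty nodes.

## 5. Lower Bounds

We say that an algorithm *succeeds* on an instance if its output is within $Z/4$ of $Z$ with probability at least $2/3$. It may be adaptive and biased, but it learns about the instance only through queries.

The exponent of $M$ in Theorem 3 is optimal up to $\eta$, by the standard rare-value argument. Let $M\ge4$ be an integer. On any pseudo tree, make the root uniform on $M$ values and all other variables constant. Compare unit weights with weights that equal $M$ at one root value and 1 elsewhere. Both instances have $\delta(M)=0$, and their partition functions are $1$ and $2-1/M$. The answers to $q$ queries differ with probability at most $q/M$. Success on both therefore requires $q\ge M/3$.

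Next we compare with two existing schemes. A *fixed allocation* chooses numbers $N_v\ge1$ in advance and samples each variable $v$ exactly $N_v$ times per sample of its parent. It then averages at OR nodes and multiplies at AND nodes.

**Proposition 1.** *Let the pseudo tree be a complete binary tree of height $h\ge1$, and let $M\ge2$ be an integer.*

*(a) A fixed allocation that succeeds on all instances with $\delta(M)=0$ makes at least $M^{(h+1)/2}/2$ queries.*

*(b) The AND/OR sample tree and graph means of Gogate and Dechter (2012) need at least $M^{2^h}/2$ samples to succeed on all such instances.*

With $m$ variables, these bounds are $M^{\Omega(\log m)}$ and $M^{\Omega(m)}$, respectively.

Finally, we turn to AND/OR graphs. The *context* of a variable is the set of its ancestors that share a potential with it or with one of its descendants. Exact graph search is exponential only in the context size. One might hope that sampling needs good ratios only on each variable together with its context, particularly since proposals built by belief propagation aim to match such marginals. This is false.

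**Theorem 4.** *For every $m\ge3$ there is a family of chain models on $X_0,\dots,X_m$, with Markov proposals and domains of size exponential in $m$, such that*
$$P(x_{i-1},x_i)\le27\,Q(x_{i-1},x_i)\quad\text{for all }i,\ x_{i-1},\ x_i,$$
*and every algorithm that succeeds on the whole family needs more than $2^m/7$ queries in the worst case. This holds even if it may query any $X_i$ at any value of $X_{i-1}$.*

Both proofs are in the appendix.

## 6. Discussion and Related work

### 6.1. Sample size of importance sampling

Chatterjee and Diaconis (2018) locate the required sample size at the exponential of the Kullback–Leibler divergence when the log ratio is concentrated. Block and Shetty (2026) give matching bounds in terms of the tail of the ratio. Both concern complete samples from $Q$, and hence the ratio of a complete assignment. Theorem 3 uses conditional sampling to replace that ratio by the ratio on one path. On a chain pseudo tree the two are essentially the same, and we gain nothing. Golowich et al. (2026) obtain polynomial bounds on chains by assuming an approximate value function, which we do not have.

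### 6.2. Other estimators that use decomposition

The closest work is that of Gogate and Dechter (2012), from which we take the setting and the notion of virtual samples. Their graph mean can be better than our estimator when contexts repeat often, as on a long chain with small domains.

Abstraction sampling (Broka et al., 2018; Kask et al., 2020) merges nodes according to an abstraction function. Product-form estimators (Aitchison, 2019; Kuntz et al., 2022) recombine independently drawn coordinates. Divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017; Kuntz et al., 2024) merges populations using chosen intermediate targets. Repeated conditional sampling appears in partial backtracking (Purdom, 1978) and nested Monte Carlo (Naesseth et al., 2015; Rainforth et al., 2018; Syed and Wang, 2023). We know of no guarantee for these methods that depends only on the worst path ratio and the size of the problem.

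### 6.3. Sources of the techniques

Several ingredients are established ideas:

- Trading many cheap trials against few expensive ones underlies universal restart strategies (Luby et al., 1993) and successive halving (Karnin et al., 2013).
- Keeping heavy particles while thinning the rest without bias follows Fearnhead and Clifford (2003).
- Scoring particles by pilot runs is a look-ahead strategy (Lin et al., 2013).
- Following the larger child is the heavy-path idea of Sleator and Tarjan (1983).
- The mixed moment in Lemma 1 is of the kind used to analyze conditional particle filters (Andrieu et al., 2018).

Our contribution is to combine them recursively, with an analysis in which the overheads over the whole tree total only $M^\eta\,\mathrm{poly}(n/\varepsilon)$.

## 7. Conclusion

For a proposal that decomposes along an AND/OR tree, the partition function can be estimated at nearly the cost of sampling the worst branch, up to a polynomial factor. The required ratio bound must hold outside an event of inverse-polynomial target probability. In the query model, the dependence on that bound is optimal up to an arbitrarily small loss in the exponent, and good ratios on contexts alone do not suffice.

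**Future work.** Our result is asymptotic. The polynomial in $n$ has a large degree, and we have not evaluated the algorithm experimentally. A version with small constants is the natural next step. We also do not know whether $M^\eta$ can be replaced by a power of $\log M$, or how best to combine tournaments with caching at the contexts that do repeat.

## A. Proofs

*Proof of Theorem 2.* Charge each call $n2^b$ units, where $n=|u|$, plus the charges of its recursive calls. The highest scores can be selected in linear time, so the total charge bounds the work up to a constant factor. Put $B=n^\kappa2^{(1+3/p)b}$. We show by induction on $n$ that the total charge is at most $2B$.

The call's own charge is at most $B$. Stage $j$ makes at most $2\cdot2^js_j^2$ calls with budget $b-j$. By (2), all stages together cost at most
$$\sum_d\sum_{j>g_d}2\cdot2^js_j^2\cdot2B\,2^{-(1+3/p)j}\le4B\sum_d\sum_{j>g_d}\frac1{s_j}\le\frac{16p}KB\le\frac B2.$$

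In step 3 there are at most $2^{g_d}=\sigma_d^p$ particles. Each makes at most $\sigma_d$ calls, on a leg of size at most $f_dn$, where $f_d=\min(2\lambda_d/n,1/2)$. We have $\sigma_d\le8K/f_d^2$, and $\sum_df_d^2\le8$ by (2). These calls therefore cost at most
$$2B\sum_d\sigma_d^{p+1}f_d^\kappa\le2B\,(8K)^{p+1}\,2^{-(\kappa-2p-4)}\sum_df_d^2\le\frac B2.$$
The three terms add up to at most $2B$. □

*Proof of Proposition 1.* For $0\le e\le h$, define an instance $I_e$ as follows. Each variable at depth $e$ is uniform on $M$ values, with weight $M$ at one special value and 0 at the others. All other variables are constant, with weight 1. Then $Z=1$ and $\delta(M)=0$.

(a) By a union bound at each level, the estimate on $I_e$ is nonzero with probability at most
$$M^{-2^e}\prod_{\mathrm{depth}(v)\le e}N_v.$$
Let $a_i$ be the average of $\log_2N_v$ over depth $i$. Success on $I_e$ implies
$$\sum_{i\le e}2^{i-e}a_i\ge\log_2M-2^{-e}.$$
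Summing over $e$ gives $2\sum_ia_i\ge(h+1)\log_2M-2$. The sum $\sum_ia_i$ is the average over branches of $\log_2\prod_vN_v$. Hence some leaf is sampled at least $M^{(h+1)/2}/2$ times.

(b) Given the number $N$ of samples, modify $I_h$. Make the root uniform on $10N^2$ values, each of weight 1, and let the special value of every leaf depend on the root value. Still $Z=1$ and $\delta(M)=0$. The root now belongs to the context of every other variable.

With probability at least $9/10$ no root value repeats. In that case no nodes are merged, and both AND/OR means equal the ordinary sample mean. That mean is nonzero with probability at most $NM^{-2^h}$. Success therefore requires $NM^{-2^h}\ge2/3-1/10>1/2$. □

*Proof of Theorem 4.* Let $J$ be a sufficiently large constant multiple of $4^m$. Choose a set $B\subset\{1,\dots,2J\}$ of size $J$ and a string $z^r\in\{0,1\}^m$ for each $r\le2J$. The values of $X_i$ are $\bot$, the pairs $(r,y)$ with $y\in\{0,1\}^i$, and marked copies $(r,y)^*$ of these pairs.

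*The proposal.* We define two instances, which differ only in the law of $X_0$. With probability $1/2$, $X_0=\bot$. Otherwise $X_0=(r,\text{empty})$, with $r$ uniform in $B$ in instance 1 and uniform outside $B$ in instance 0.

The value $\bot$ is followed by $\bot$. A pair $(r,y)$ at position $i-1$, marked or not, is followed with probability $1/3$ each by

- $(r,y0)$;
- $(r,y1)$;
- $(r',z^{r'}_{1..i})^*$, with $r'$ uniform in $B$.

*The weights.* The value $\bot$ and all values of $X_0$ have weight 1. Marked values have weight 0. Unmarked pairs have weight 3 at positions $1,\dots,m-1$. At position $m$, the pair $(r,y)$ has weight 3 if $r\in B$ and $y=z^r$, and weight 0 otherwise. The potentials are the transition probabilities times the weights.

*The ratios.* In instance 0, $Z=1/2$. The target is concentrated on the all-$\bot$ path, and its ratios equal 2.

In instance 1, $Z=1$. The target gives probability $1/2$ to the all-$\bot$ path. For each $r\in B$, it gives probability $1/(2J)$ to the unmarked path that spells $z^r$. Consider positions $i-1$ and $i$ on such a path. For $i\le2$, the proposal produces this pair with probability at least $1/(18J)$. For $i\ge3$, it can enter the marked copy of the path at position $i-2$ and then take two correct steps, which has probability $1/(54J)$. All pair ratios are therefore at most 27.

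*Indistinguishability.* Choose $B$ and the strings independently and uniformly, and consider an algorithm that makes at most $q\le2^m/7$ queries. Draw in advance $q$ indices for the answers at $X_0$ and $q$ indices for the marked answers. In either instance, these $2q$ indices are distinct except with probability $O(q^2/J)$. By symmetry, given that they are distinct, they are uniform among distinct tuples.

Modify the oracle so that an unmarked pair $(r,y)$ at position $m$ receives weight 0 unless $r$ has already appeared in a marked answer. The modified transcript is the same function of the indices, the strings and the remaining random choices in both instances. Its two laws therefore differ by $O(q^2/J)$ in total variation.

Until $r$ appears in a marked answer, the modified transcript is independent of $z^r$. Each query thus makes the modified and true oracles disagree with probability at most $2^{-m}$. The laws of the true transcripts differ by at most
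$$2q\,2^{-m}+O(q^2/J)<1/3.$$
An algorithm that succeeds on the whole family distinguishes $Z=1$ from $Z=1/2$ with advantage at least $1/3$, a contradiction. □
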